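# OPTIMAL RATES FOR REGRESSION ON NON COMPACT SUPPORT WITH AN ARBITRARY VARIANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of heteroskedastic regression on $\mathbb R$ or $\mathbb R^+$ over the regularity classes attached to the Hermite and Laguerre bases. For designs ranging from Cauchy to Gaussian, one deterministic formula gives the risk up to constants, for every measurable variance function, every smoothness and every sample size. This settles, for these bases, a problem left open by Comte and Genon-Catalot. When the variance grows regularly, we prove that their trace variance term cannot be improved, whatever the design density, and we compute its order for the designs above. When the variance oscillates, least squares can miss the optimal rate by a power of $n$. Such a loss is in general unavoidable if the variance function is unknown.

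**Keywords:** Heteroskedastic regression. Hermite basis. Laguerre basis. Minimax rate. Unbounded variance.

## 1. Introduction

Suppose that $n\ge2$ i.i.d. pairs are drawn from the model
$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $X_i$ has density $f$ on $A=\mathbb R$ or $A=\mathbb R^+$, the noise $\varepsilon_i$ is independent of $X_i$ with mean 0 and variance 1, and $\sigma:A\to[0,\infty)$ is measurable. We ask how $\sigma$ governs the accuracy with which $b$ can be estimated on the whole of $A$.

Comte and Genon-Catalot (2020b) study least squares on nested spaces $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$, with the Hermite and Laguerre functions as main examples. Apart from a remainder of order $1/n$, they bound the risk in $\mathbb L^2(A,f(x)dx)$ by a multiple of
$$\inf_{t\in S_m}\|b-t\|_f^2+\frac{T_m}{n},\qquad T_m=\mathrm{Tr}\big(\Psi_m^{-1}\Psi_{m,\sigma^2}\big), \tag{2}$$
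where $\Psi_m=(\int\varphi_j\varphi_kf)_{j,k<m}$ and $\Psi_{m,\sigma^2}=(\int\varphi_j\varphi_k\sigma^2f)_{j,k<m}$. The dimension must satisfy a stability condition in the sense of Cohen *et al.* (2013). If the squared bias is of order $m^{-s}$ and $\sigma$ is bounded above and away from zero, this leads to the rate $n^{-s/(s+1)}$, with a matching lower bound. For unbounded $\sigma$, they leave open the order of $T_m$, the optimal rate and the lower bound.

On a compact interval and for regular variances, sharp results are known, and $\sigma$ only affects the constant (Efromovich and Pinsker, 1996; Galtchouk and Pergamenshchikov, 2009). Caron Parte *et al.* (2026) give upper bounds on an interval under moment conditions on $\sigma(X_1)$. Li and Neykov (2026) show that the usual minimax rates can fail without a bound on the conditional variance. For constant variance, non compact supports are treated by Comte and Genon-Catalot (2020a) and Dussap (2023), and degenerate designs by Antoniadis *et al.* (2014) and Schmidt-Hieber and Zamolodtchikov (2024). The closest general result is that of Pathak *et al.* (2024). It expresses the minimax risk on an ellipsoid as a supremum, over prior covariances, of the expected trace of a random inverse matrix, which remains to be evaluated in each model.

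We solve the problem for the Hermite and Laguerre bases. Cut the region where $S_m$ lives into about $m$ cells $I$, and let $v_I$ solve
$$n\int_I\frac{v_I}{v_I+\sigma^2(x)}\,f(x)\,dx=1 .$$
For $s>1/2$, the minimax risk is of order $\min_m\{m^{-s}+\sum_Iv_I\int_If\}$. For $s\le1/2$, the same holds after a correction for thin sets. Nothing is assumed on $\sigma$, and the constants do not depend on it. The formula involves local *harmonic* means of $\sigma^2$, while $T_m$ is an arithmetic average. This explains why (2) is optimal for regularly growing variances and not in general.

Section 2 introduces a weighted estimator and bounds its risk. The minimax theorems are in Section 3. Section 4 gives explicit rates and two counterexamples, and Section 5 concludes. Proofs and standard tools are gathered in Sections 6 and 7.

## 2. Weighted projection estimator at a fixed resolution

In the Hermite case, $A=\mathbb R$ and $S_m=\{p(x)e^{-x^2/2}:\deg p<m\}$. In the Laguerre case, $A=\mathbb R^+$ and $S_m=\{p(x)e^{-x}:\deg p<m\}$. We write $\|h\|_w^2=\int h^2w$, $\|h\|^2=\int |h|^2$ and $F(I)=\int_If$. The symbol $\asymp$ denotes a two-sided bound with positive constants.

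Let $\Pi_m$ be the orthogonal projection on $S_m$ for $\|\cdot\|_f$. Its kernel is $K_m(x,y)=\sum_jt_j(x)t_j(y)$, for any basis $(t_j)$ of $S_m$ orthonormal for this norm. Thus $T_m=\int\sigma^2(x)K_m(x,x)f(x)dx$. For $s,R>0$, set
$$W=\big\{b:\ \|b\|_f^2\le R,\ \ \|b-\Pi_\ell b\|_f^2\le R\ell^{-s}\ \text{ for all }\ell\ge1\big\}.$$
This is the class $W_f^s(A,R)$ of Comte and Genon-Catalot (2020b), with a bound on $\|b\|_f$ added. Some such bound is needed. With the Hermite basis, a Student design and standard Gaussian errors, the minimax risk on the line $\mathbb R\varphi_0$ is a multiple of $\mathbb E[1/\sum_i\varphi_0^2(X_i)]=\infty$.

**(A1)** In the Hermite case, $f(x)\asymp(|x|\wedge1)^\beta e^{-Q(x)}$, where $\beta\ge0$ and $Q\ge0$ is $C^2$ with $Q''$ bounded. In the Laguerre case, the same holds for $f^\circ(y)=|y|f(y^2/2)/2$, $y\in\mathbb R$.

On $\mathbb R$, this covers the Cauchy, Student, Laplace, logistic and Gaussian densities. On $\mathbb R^+$, it covers the densities proportional to $(1+x)^{-a}$ and the Gamma densities of shape at least $1/2$.

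**2.1. Cells and weights.** In the Hermite case, an *interval of level $j$* is a set $[i2^{-j},(i+1)2^{-j})$ with $i\in\mathbb Z$, and $J_k=\{2^{-k}\le|x|\le2^k\}$. In the Laguerre case, we take the images under $y\mapsto y^2/2$ of the parts of these sets in $\mathbb R^+$.

Let $\mathcal I_k$ be the set of intervals of level $k$ contained in $J_k$. We call them *cells*. There are $2(4^k-1)$ cells in the Hermite case and $4^k-1$ in the Laguerre case, so level $k$ corresponds to the dimension $m=4^k$.

A function $\omega$ vanishing outside $J_k$ is an *admissible weight* if, for every $I\in\mathcal I_k$,
$$0\le\omega\le nF(I)\ \text{ on }I,\qquad\int_I\omega f=F(I).$$
We then set
$$U(\omega)=\sum_{I\in\mathcal I_k}\frac1{nF(I)}\int_I\omega^2\sigma^2f .$$

**2.2. Risk bound.** Fix an integer $k_0\ge6$ and an admissible weight at level $k$. If $k<k_0$, put $\hat b_\omega=0$. Otherwise, take disjoint sets of indices $\mathcal B_j$, $0\le j\le k-k_0$, of sizes $n_j=\lceil n2^{(j-k)/2}\rceil$. This is possible because admissibility forces $nF(I)\ge1$ for all cells, whence $n\ge2^k$ and $\sum_jn_j\le7n2^{-k_0/2}\le n$. Starting from $\hat b^{(-1)}=0$, define
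$$\hat b^{(j)}=\hat b^{(j-1)}+\frac1{n_j}\sum_{i\in\mathcal B_j}\omega(X_i)\big(Y_i-\hat b^{(j-1)}(X_i)\big)K_{4^j}(X_i,\cdot), \tag{3}$$
and let $\hat b_\omega=\hat b^{(k-k_0)}$. Fitting residuals on growing spaces is an idea from Monte Carlo approximation (Wasilkowski and Woźniakowski, 2007). The geometric block sizes, which avoid logarithmic losses, are taken from Krieg (2019).

**Proposition 2.1.** *Assume* (A1). *There are $k_0$ and $C$, depending only on $f$ and $s$, such that for every admissible weight $\omega$ at level $k$ and every $b\in W$,*
$$\mathbb E\|\hat b_\omega-b\|_f^2\le C\Big(R4^{-ks}+\|b-\Pi_{4^k}b\|^2_{\omega f}+U(\omega)\Big).$$

## 3. Minimax rates

Let
$$\mathcal R_n(\sigma)=\inf_{\hat b}\sup_{b\in W}\mathbb E\|\hat b-b\|_f^2 ,$$
where the estimators may depend on everything but $b$. The next assumption serves only for lower bounds. It holds for Gaussian noise.

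**(A2)** The variable $\varepsilon_1$ has an absolutely continuous density with finite Fisher information $\mathcal J$.

**3.1. Arbitrary variance function.** For a cell $I$ and a function $z\ge0$, define
$$v_I(z)=\inf\Big\{v>0:\ n\int_{I\cap\{z^2\le v\}}\frac{v}{v+\sigma^2}\,f\ge1\Big\},\qquad v_I=v_I(0),$$
with $\inf\emptyset=\infty$. Let $Z_k$ be the set of finite sums $z=\sum_{j\ge k}z_j$, where $z_j\ge0$ vanishes outside $J_k$, is constant on the intervals of level $j$, and satisfies $\|z_j\|_f^2\le R4^{-js}$. Put
$$\mathcal V_n(k)=\sum_{I\in\mathcal I_k}F(I)\,v_I,\qquad \mathcal V_n^*(k)=\sup_{z\in Z_k}\sum_{I\in\mathcal I_k}F(I)\,v_I(z).$$
Both vanish for $k=0$. Our main result is the following.

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and let $s>0$. There are constants $c,C>0$, depending only on $f$, $s$ and $\mathcal J$, such that for all $n\ge2$, all $R>0$ and all measurable $\sigma:A\to[0,\infty)$,*
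$$c\,\min_{k\ge0}\big\{R4^{-ks}+\mathcal V_n^*(k)\big\}\ \le\ \mathcal R_n(\sigma)\ \le\ C\,\min_{k\ge0}\big\{R4^{-ks}+\mathcal V_n^*(k)\big\}.$$
*If $s>1/2$, the same holds with $\mathcal V_n$ in place of $\mathcal V_n^*$.*

The number $v_I$ is the squared size of the smallest detectable shift of $b$ on $I$, a local Hellinger modulus in the spirit of Donoho and Liu (1991). It is infinite when $nF(I)<1$. Let $H_I=F(I)/\int_I\sigma^{-2}f$ be the harmonic mean of $\sigma^2$ on $I$. Then $F(I)v_I\ge H_I/n$, and $F(I)v_I\le2H_I/n$ as soon as $nF(I)\inf_I\sigma^2\ge2H_I>0$. For $s>1/2$, the rate is attained by (3) with a weight proportional on each cell to $1/(v_I+\sigma^2)$, after slightly increasing $v_I$.

The function $z$ represents rough perturbations of $b$, which can hide a shift on a thin set of precise observations. It plays the role of a capacitary potential. The duality and truncation arguments by which we handle it come from potential theory (see Adams and Hedberg, 1996).

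This correction cannot be dropped when $s<1/2$. Let $E$ consist of one interval of level $j$ in each cell of $\mathcal I_k$, and let $\sigma^2=nR\mathbf 1_{E^c}$. For $n$ large, $\mathcal V_n(k)=0$. But $\|\sqrt R\mathbf 1_E\|_f^2\le CR2^{k-j}\le R4^{-js}$ for $j$ large. Using this function at the levels up to $j$, and $z=0$ beyond, the theorem gives $\mathcal R_n(\sigma)\asymp R$, however large $k$ is.

**3.2. Optimality of the trace term.** We now drop (A1) and restrict $\sigma$ instead.

**(A3)** $\sigma\not\equiv0$, and there are $D>0$ and an integer $\kappa\ge1$ such that $\sigma(x)\le D\sigma(y)(1+|x/y|^\kappa)$ for all $x,y\in A$ with $y\ne0$.

This holds when $\sigma$ is comparable to a nondecreasing function of $|x|$ and $\sigma(2x)\le C\sigma(x)$.

**Theorem 3.2.** *Let $f$ be any density on $A$.*

(i) *Under* (A2) *and* (A3), *with $c>0$ depending only on $s,D,\kappa,\mathcal J$,*
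$$\mathcal R_n(\sigma)\ge c\,\Big(R\wedge\inf_{m\ge1}\Big\{Rm^{-s}+\frac{T_m}n\Big\}\Big).$$

(ii) *If $\sup_xK_m(x,x)\le n/(30\log n)$, then $\mathcal R_n(\sigma)\le3(Rm^{-s}+T_m/n)+R/n$.*

The hypothesis of (ii) follows from the stability condition of Comte and Genon-Catalot (2020b), because $K_m(x,x)\le\|\Psi_m^{-1}\|_{\rm op}\sum_{j<m}\varphi_j^2(x)$. So (ii) is their bound with a remainder that is uniform over $W$. By (i), this bound is the minimax rate whenever the best dimension is stable.

To make the rate explicit, let $x_m=\sqrt m$ in the Hermite case and $x_m=m$ in the Laguerre case. Let $\bar m_n$ be the largest $4^k$ such that $nF(I)\ge1$ for all $I\in\mathcal I_k$.

**Corollary 3.1.** *Under* (A1)–(A3), *for every $s>0$,*
$$T_m\asymp m\,\|\Psi_m^{-1/2}\Psi_{m,\sigma^2}\Psi_m^{-1/2}\|_{\rm op}\asymp m\,\sigma^2(x_m),$$
$$\mathcal R_n(\sigma)\asymp R\wedge\min_{1\le m\le\bar m_n}\Big\{Rm^{-s}+\frac{m\,\sigma^2(x_m)}n\Big\}.$$

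The penalty of Comte and Genon-Catalot (2020b) is built on this operator norm, and therefore has the optimal order. Their simulations suggested that $T_m$ is proportional to $m$. Under (A1) and (A3), this is true only if $\sigma$ is bounded.

## 4. Examples

In this section $R$ is fixed and the noise is Gaussian. For $\sigma(x)\asymp(1+|x|)^\gamma$ or $\sigma(x)\asymp|x|^\gamma$, with $\gamma\ge0$, Corollary 3.1 gives the following rates.

| Basis | Design | Order of $T_m$ | Order of $\mathcal R_n(\sigma)$ |
|---|---|---|---|
| Hermite | $f\asymp(1+\lvert x\rvert)^{-a}$, $a>1$ | $m^{1+\gamma}$ | $n^{-s/(s+1+\gamma)}+n^{-2s/(a+1)}$ |
| Laguerre | $f\asymp(1+x)^{-a}$, $a>1$ | $m^{1+2\gamma}$ | $n^{-s/(s+1+2\gamma)}+n^{-s/a}$ |
| Hermite | Gaussian | $m^{1+\gamma}$ | $(\log n)^{-s}$ |
| Laguerre | Gamma, shape $\ge1/2$ | $m^{1+2\gamma}$ | $(\log n)^{-s}$ |

Indeed, $\bar m_n$ is of order $n^{2/(a+1)}$, $n^{1/a}$, $\log n$ and $\log n$ in the four cases.

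For the next two results, we take the Hermite basis, $f\asymp(1+|x|)^{-a}$ and $s\ge a>1$. The first shows that the trace can give the wrong exponent, even for an analytic variance function.

**Proposition 4.1.** *Let $\sigma^2(x)=1+x^2\sin^2(x^3)$. Then $\mathcal R_n(\sigma)\asymp n^{-s/(s+3/2)}$. However, $T_m\asymp m^2$, and the least squares estimator $\hat b_m$ on $S_m$ satisfies*
$$\min_{m\le n}\ \sup_{b\in W}\mathbb E\|\hat b_m-b\|_f^2\ge c\,n^{-s/(s+2)}.$$

The second shows that no estimator attains the rate of Theorem 3.1 uniformly without knowing $\sigma$.

**Proposition 4.2.** *For every large $n$, there is a set $\Sigma_n$ of functions with $1\le\sigma(x)\le1+x^2$ such that*
$$\sup_{\sigma\in\Sigma_n}\mathcal R_n(\sigma)\le Cn^{-s/(s+5/2)},\qquad \inf_{\hat b}\sup_{\sigma\in\Sigma_n}\sup_{b\in W}\mathbb E\|\hat b-b\|_f^2\ge c\,n^{-s/(s+3)}.$$

The proof places the precise observations at random. Liang and Yuan (2020) use this device for the estimation of a common mean. For linear regression with unknown variances, see Compton and Schramm (2026).

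## 5. Concluding remarks

Under (A1), the effect of the variance function on the minimax rate is now described completely. A regular growth of $\sigma$ changes the exponent, and the trace term measures this change exactly. Oscillations inside the cells make faster rates possible, and weights are needed to reach them.

Some questions remain. The estimator (3) uses $f$ and $\sigma$, and its tuning depends on $s$ and $R$. Proposition 4.2 rules out full adaptation to $\sigma$, but we have not studied adaptation to the other quantities. We have not treated other bases, nor the case where (A1) and (A3) both fail.

## 6. Proofs

In Sections 6.1–6.5, the constants $c,C$ depend only on $f$, $s$, $\mathcal J$, and on $q$ in Lemma 6.2.

In the Laguerre case, the map $h\mapsto h(y^2/2)$ is an isometry from $\mathbb L^2(f)$ onto the even functions of $\mathbb L^2(f^\circ)$. It sends $S_m$ onto the even part of the Hermite space $S_{2m}$. Since $f^\circ$ is even, the projection of an even function on that Hermite space is even. Hence Lemmas 6.1 and 6.2, which we prove in the Hermite case, also hold in the Laguerre case written in the variable $y=\sqrt{2x}$. Except in Section 6.6, we work in this variable and keep the notations $x$ and $f$. The arguments are then the same for both bases.

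**6.1. Proof of Proposition 2.1.** We use inequalities of Bernstein and Nikolskii type.

**Lemma 6.1.** *Under* (A1), *for all $\ell\ge1$, $t\in S_\ell$ and $x$,*
$$\|t'\|_f^2+\|xt\|_f^2\le C\ell\,\|t\|_f^2,\qquad K_\ell(x,x)f(x)\le C\sqrt\ell .$$

As $|Q'(x)|\le C(1+|x|)$, the function $Q$ varies by at most $C$ on a cell, while $|x|$ varies by a factor at most 2. Therefore
$$f\asymp2^kF(I)\quad\text{on each }I\in\mathcal I_k. \tag{4}$$
Let $t\in S_{4^j}$ and $i\ge k$. Summing over the intervals $I'\subset J_k$ of level $i$, we get
$$\sum_{I'}F(I')\big(\sup_{I'}t^2-\inf_{I'}t^2\big)\le C2^{-i}\int|tt'|f\le C2^{j-i}\|t\|_f^2. \tag{5}$$

Now let $j\le k$ and $\delta=2^{j-k}$. By Lemma 6.1, the integrals of $t^2f$ over $\{|x|<2^{-k}\}$ and $\{|x|>2^k\}$ are at most $C\delta\|t\|_f^2$. The densities $f$ and $\omega f$ give the same mass to each cell. So (5) with $i=k$ yields $|\int t^2(1-\omega)f|\le C\delta\|t\|_f^2$. By polarization, for $t,u\in S_{4^j}$,
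$$\Big|\int tu(1-\omega)f\Big|\le C\delta\|t\|_f\|u\|_f,\qquad\|t\|_{\omega f}\le C\|t\|_f. \tag{6}$$

We may assume that the bound to be proved is finite. Condition on the blocks before $\mathcal B_j$, and set $t=\Pi_{4^j}b-\hat b^{(j-1)}$ and $e=b-\Pi_{4^j}b$. The conditional mean $\bar b$ of $\hat b^{(j)}$ belongs to $S_{4^j}$, and for $u\in S_{4^j}$,
$$\langle\Pi_{4^j}b-\bar b,u\rangle_f=\int tu(1-\omega)f-\int eu\,\omega f .$$
By (6), $\|\Pi_{4^j}b-\bar b\|_f\le C\delta\|t\|_f+C\|e\|_{\omega f}$.

On a cell $I$, Lemma 6.1 and (4) give $K_{4^j}(x,x)\le C\delta/F(I)$. Since $\omega\le nF(I)$ and $n_j\ge n\sqrt\delta$, the conditional expectation of $\|\hat b^{(j)}-\bar b\|_f^2$ is at most
$$\frac1{n_j}\int\omega^2\big[(t+e)^2+\sigma^2\big]K_{4^j}(x,x)f\le C\sqrt\delta\,\big(\|t+e\|^2_{\omega f}+U(\omega)\big).$$
Moreover $\|t\|_f\le\|b-\hat b^{(j-1)}\|_f$. Applying (6) to $\Pi_{4^k}b-\Pi_{4^j}b$ gives
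$$\|e\|^2_{\omega f}\le2\|b-\Pi_{4^k}b\|^2_{\omega f}+CR4^{-js}.$$
Thus $\Delta_j=\mathbb E\|\hat b^{(j)}-b\|_f^2$ satisfies $\Delta_{-1}\le R$ and
$$\Delta_j\le C2^{-k_0/2}\Delta_{j-1}+C\big(R4^{-js}+\|b-\Pi_{4^k}b\|^2_{\omega f}+U(\omega)\big),$$
where $C$ does not depend on $k_0$. Choose $k_0$ with $C2^{-k_0/2}\le4^{-s}/2$ and iterate up to $j=k-k_0$. If $k<k_0$, the risk is at most $R\le4^{k_0s}R4^{-ks}$. □

**6.2. Proof of Theorem 3.1.**

*Step 1: upper bound.* Fix $k$ and a finite $V>\mathcal V_n^*(k)$. Let $\Omega$ be the set of admissible weights with $U(\omega)\le V$. It is convex and bounded in $\mathbb L^2(f)$, and closed by Fatou's lemma. So it is weakly compact.

Given $z\in Z_k$, choose $\bar v_I>v_I(z)$ with $\sum_IF(I)\bar v_I\le V$. On each cell, set
$$\eta=\frac{\bar v_I}{\bar v_I+\sigma^2}\mathbf 1_{\{z^2\le\bar v_I\}},\qquad\omega_z=\frac{F(I)\,\eta}{\int_I\eta f}.$$
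Since $\int_I\eta f\ge1/n$, we have $\omega_z\le nF(I)$ and $\omega_z\sigma^2\le nF(I)\bar v_I$ on $I$. Hence
$$\omega_z\in\Omega,\qquad\int z^2\omega_zf\le V. \tag{7}$$

Take $z^1,\dots,z^N\in Z_k$ and probability weights $(\alpha_i)$. Minkowski's inequality gives, pointwise,
$$\Big(\sum_i\alpha_i(z^i)^2\Big)^{1/2}\le\sum_j\Big(\sum_i\alpha_i(z^i_j)^2\Big)^{1/2},$$
and the right-hand side belongs to $Z_k$. By (7), $\min_{\omega\in\Omega}\int h\omega f\le V$ for every $h$ in the convex hull of $\{z^2:z\in Z_k\}$. Theorem 7.1 then provides a single $\omega\in\Omega$ such that $\|z\|^2_{\omega f}\le V$ for all $z\in Z_k$.

Let $b\in W$ and $t_j=\Pi_{4^{j+1}}b-\Pi_{4^j}b$ for $j\ge k$. Let $z_j$ equal $\sup_{I'}|t_j|$ on each interval $I'\subset J_k$ of level $j$, and 0 elsewhere. By (5), $\|z_j\|_f^2\le C\|t_j\|_f^2\le CR4^{-js}$. Also $|b-\Pi_{4^k}b|\le\sum_{j\ge k}z_j$ almost everywhere on $J_k$. By monotone convergence, $\|b-\Pi_{4^k}b\|^2_{\omega f}\le CV$. Proposition 2.1 gives $\mathcal R_n(\sigma)\le C(R4^{-ks}+V)$.

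*Step 2: the case $s>1/2$.* For $z\in Z_k$, (4) gives $\sum_IF(I)\sup_Iz_j^2\le C2^{j-k}R4^{-js}$. The square roots of these bounds are summable over $j\ge k$, so
$$\sum_IF(I)\sup_Iz^2\le CR4^{-ks}.$$
As $v_I(z)\le v_I\vee\sup_Iz^2$, we obtain $\mathcal V_n(k)\le\mathcal V_n^*(k)\le\mathcal V_n(k)+CR4^{-ks}$. The same display bounds $\|z\|^2_{\omega f}$ for every admissible weight, so the explicit weight $\omega_0$ suffices in Step 1.

*Step 3: lower bound.* We need an inequality of Jackson type and a form of Assouad's lemma. We use the convention $0/0=0$.

**Lemma 6.2.** *Assume* (A1). *Let $q\ge1$ be an integer, and let $g$ belong to the Sobolev space $H^q$ and vanish outside $J_k$. For $\ell\ge4^k$,*
$$\|g-\Pi_\ell g\|_f\le C\ell^{-q/2}N_q(g),\qquad N_q(g)=\sum_{i=0}^q2^{k(q-i)}\|g^{(i)}\|_f .$$

**Lemma 6.3.** *Assume* (A2). *Let $g_1,\dots,g_N$ be orthogonal in $\mathbb L^2(f)$, with*
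$$n\int\frac{g_i^2}{g_i^2+\sigma^2}f\le1\quad\text{for all }i. \tag{8}$$
*Suppose that $C_0^{-1}\sum_i\theta_ig_i\in W$ for all $\theta\in\{-1,1\}^N$. Then $\mathcal R_n(\sigma)\ge c\sum_i\|g_i\|_f^2$, where $c>0$ depends only on $C_0$ and $\mathcal J$.*

Let $\mathcal V^\circ$ stand for $\mathcal V_n$ if $s>1/2$, and for $\mathcal V_n^*$ otherwise. For a constant $L$ to be fixed, let $k$ be the smallest integer with $\mathcal V^\circ(k)>LR4^{-ks}$. It exists because $\mathcal V_n(k)=\infty$ when there are more than $n$ cells, and $k\ge1$. Put $r=R4^{-ks}$. By minimality,
$$R4^{-(k-1)s}+\mathcal V^\circ(k-1)\le(1+L)4^sr .$$
In view of Step 2, it is enough to prove that $\mathcal R_n(\sigma)\ge cr$.

Choose $z\in Z_k$ with $\sum_IF(I)v_I(z)>Lr$, taking $z=0$ if $s>1/2$. Then choose numbers $u_I\ge0$ such that $\sum_IF(I)u_I^2=Lr$ and, for each $I$, either $u_I=0$ or $u_I^2<v_I(z)$.

Within each cell, give every endpoint of an interval of level $j$ the largest adjacent value of $z_j$, and interpolate linearly. This defines $\tilde z_j\ge z_j$. By (4), with derivatives taken inside the cells,
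$$\|\tilde z_j\|_f+2^{-j}\|\tilde z_j'\|_f\le C\sqrt R\,2^{-js}. \tag{9}$$
So $\tilde z=\sum_j\tilde z_j$ satisfies $\|\tilde z\|_f\le C\sqrt r$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ and $0\le\psi\le1$. Let $\psi_I$ be its rescaled copy on $I$, and set
$$g_I=(u_I-\tilde z)_+\,\psi_I .$$
These functions have disjoint supports. They satisfy (8), because $0\le g_I\le u_I\mathbf 1_{I\cap\{z\le u_I\}}$. For $L$ large enough,
$$\Big\|\sum_Ig_I\Big\|_f\ge\Big\|\sum_Iu_I\psi_I\Big\|_f-\|\tilde z\|_f\ge(c\sqrt L-C)\sqrt r\ge\sqrt r .$$

It remains to check that $g=\sum_I\theta_Ig_I$ lies in a fixed multiple of $W$. We have $\|g\|_f^2\le Lr$, so it suffices to show that
$$\|g-\Pi_{4^i}g\|_f\le C\sqrt R\,2^{-is}\qquad(i\ge k). \tag{10}$$
If $s>1/2$, then $\tilde z=0$ and $N_q(g)\le C2^{kq}\sqrt r$. Lemma 6.2 with $q=\lceil s\rceil$ gives (10).

If $s\le1/2$, define $g^{[i]}$ like $g$, with $\sum_{j\le i}\tilde z_j$ in place of $\tilde z$. The positive part is 1-Lipschitz, so (9) gives $\|g-g^{[i]}\|_f\le C\sqrt R\,2^{-is}$ and
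$$N_1(g^{[i]})\le C2^k\sqrt r+C\sqrt R\sum_{j=k}^i2^{j(1-s)}\le C\sqrt R\,2^{i(1-s)} .$$
Lemma 6.2 with $q=1$, applied to $g^{[i]}$, gives (10). Lemma 6.3 ends the proof. □

**6.3. Proof of Lemma 6.1.** Inequalities like those of Lemmas 6.1 and 6.2 are classical for Freud weights (Mhaskar, 1996). We give direct proofs, since $x^2+Q(x)$ need not be convex. Let $\rho(x)=(|x|\wedge1)^\beta$. Both lemmas are unaffected when the weight is replaced by a comparable one, so we take $f=\rho e^{-Q}\le1$.

*Preliminaries.* Let $t\in S_\ell$, possibly with complex coefficients. Iterating (15) shows that $\|x^{\ell+1}t\|^2$ and $\|x^\ell t'\|^2$ are at most $(4\ell)^{\ell+1}\|t\|^2$. Hence, for $M>0$,
$$\int_{|x|>M\sqrt\ell}\big(x^2|t|^2+|t'|^2\big)\le8\ell\,(4/M^2)^\ell\,\|t\|^2. \tag{11}$$

Fix a real Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $\lambda\ge1$, put $\phi_\lambda=\lambda\phi(\lambda\,\cdot)$ and $\rho_\lambda(x)=((|x|\wedge1)+1/\lambda)^\beta$. We have $\rho_\lambda(x+h)\le(1+\lambda|h|)^\beta\rho_\lambda(x)$, and the moments of $\phi$ of positive order vanish. Minkowski's inequality and Taylor's formula therefore give
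$$\|(u*\phi_\lambda)'\|_{\rho_\lambda}\le C\lambda\|u\|_{\rho_\lambda},\qquad\|u-u*\phi_\lambda\|_{\rho_\lambda}\le C\lambda^{-q}\|u^{(q)}\|_{\rho_\lambda}. \tag{12}$$

Finally, let $B=1+\|Q''\|_\infty$ and, for $y\in\mathbb Z$,
$$G_y^\pm(x)=\exp\Big(\pm\tfrac12\big[Q(y)+Q'(y)(x-y)\big]-B(x-y)^2\Big).$$
By Taylor's formula,
$$e^{-3B(x-y)^2}\le G_y^\pm(x)^2e^{\mp Q(x)}\le e^{-B(x-y)^2}. \tag{13}$$

*The tails.* By (15), at least half of $\int t^2$ comes from the set $\{1/(12\sqrt\ell)\le|x|\le3\sqrt\ell\}$, where $f\ge e^{-C\ell}$. So $\|t\|^2\le2e^{C\ell}\|t\|_f^2$. By (11), there is a constant $M$ such that
$$\int_{|x|>M\sqrt\ell}(x^2t^2+t'^2)f\le\|t\|_f^2 .$$
This proves the bound on $\|xt\|_f$, and leaves $t'$ to be bounded on $\{|x|\le M\sqrt\ell\}$.

*The derivative.* Let $u=tG_y^-$ and $\mu=\sqrt{2B+1}$. Completing the square shows that $u(x)=t_y(\mu(x-c_y))$ for some $t_y\in S_\ell$ and $c_y\in\mathbb R$. Take $\lambda=4\mu\sqrt\ell$. Plancherel's formula and (11), applied to the Fourier transform of $t_y$, give
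$$\|u'-(u*\phi_\lambda)'\|^2\le C\ell4^{-\ell}\|u\|^2 .$$
Since $\lambda^{-\beta}\le\rho_\lambda\le2^\beta$, we deduce from (12) that $\|u'\|^2_{\rho_\lambda}\le C\ell\|u\|^2_{\rho_\lambda}$.

By (15), $\|u\|_\infty^2\le C\lambda\|u\|^2$. So half of $\int u^2$ comes from $\{|x|\ge c/\lambda\}$, and $\lambda^{-\beta}\|u\|^2\le C\|u\|_\rho^2$. As $\rho\le\rho_\lambda\le2^\beta(\rho+\lambda^{-\beta})$, it follows that $\|u'\|_\rho^2\le C\ell\|u\|_\rho^2$.

For $|y|\le M\sqrt\ell+1$, we have $|(\log G_y^-)'|\le C\sqrt\ell$ on $[y,y+1]$. Writing $t'G_y^-=u'-u(\log G_y^-)'$ and using (13), we get
$$\int_y^{y+1}t'^2f\le C\ell\|u\|_\rho^2\le C\ell\int t^2(x)f(x)e^{-B(x-y)^2}dx .$$
Summing over $y$ completes the proof of the first inequality.

*The kernel.* Let $x\ge0$, the other case being symmetric. As $\rho$ is nondecreasing on $\mathbb R^+$,
$$t^2(x)f(x)\le\int_x^\infty|(t^2e^{-Q})'|\rho\le\int\big(2|tt'|+|Q'|t^2\big)f\le C\sqrt\ell\,\|t\|_f^2 .$$
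We conclude because $K_\ell(x,x)=\sup\{t^2(x):t\in S_\ell,\ \|t\|_f=1\}$. □

**6.4. Proof of Lemma 6.2.** We keep the preceding notations and take $\lambda\ge2^k$. Let $(\chi_y)_{y\in\mathbb Z}$ be a smooth partition of unity made of translates of one function, with $\chi_y$ supported in $[y-1,y+1]$. Put
$$g_y=\chi_yg/G_y^+,\qquad\tilde g=\sum_yG_y^+\,(g_y*\phi_\lambda).$$
Only the indices $|y|\le2^k+1$ contribute, and $g=\sum_yG_y^+g_y$.

On the support of $g_y$, we have $\rho_\lambda\le2^\beta\rho$. There, by (13), the $i$-th derivative of $1/G_y^+$ is bounded by $C2^{ki}e^{-Q/2}$. Leibniz's rule gives $\sum_y\|g_y^{(q)}\|^2_{\rho_\lambda}\le CN_q(g)^2$. By (13) again, $\sum_y(G_y^+)^2e^{-Q}\le C$. The Cauchy–Schwarz inequality and (12) now yield
$$\|g-\tilde g\|_f^2\le C\sum_y\|g_y-g_y*\phi_\lambda\|^2_{\rho_\lambda}\le C\lambda^{-2q}N_q(g)^2. \tag{14}$$

Next we approximate $\tilde g$. The Fourier transform of $g_y*\phi_\lambda$ is supported in $[-2\lambda,2\lambda]$ and bounded by $\int|g_y|\le C\lambda^{\beta/2}\|g\|_f$. By Fourier inversion, $\tilde g$ is a superposition of the functions
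$$e_w(x)=e^{-Bx^2+wx},\qquad w\in\mathbb C,\ |w|\le C\lambda,$$
with respect to a complex measure of total variation at most $e^{C\lambda^2}\|g\|_f$.

Let $B'=B+1/2>1$. Integrating (16) against $e_w$ gives
$$\pi^{1/4}\sum_{j\ge0}\Big(\frac{2^j}{j!}\Big)^{1/2}\zeta^j\int e_wh_j=\sqrt{\frac\pi{B'}}\exp\Big(\frac{(2\zeta+w)^2}{4B'}-\zeta^2\Big).$$
For $j\ge1$, Cauchy's estimate on the circle $|\zeta|^2=j/2$ and Stirling's formula lead to
$$\Big|\int e_wh_j\Big|\le Cj^{1/4}\exp\Big(-\frac j{2B'}+|w|\sqrt j+|w|^2\Big)\le Ce^{-cj+C|w|^2}.$$
Truncating the Hermite series of $\tilde g$ and using $f\le1$, we obtain $\|\tilde g-\Pi_\ell\tilde g\|_f\le Ce^{C\lambda^2-c\ell}\|g\|_f$.

Take $\lambda^2=\ell/C_1$, with $C_1$ so large that this bound is at most $Ce^{-c\ell/2}\|g\|_f$. With (14), the lemma follows for $\ell\ge C_14^k$. For $4^k\le\ell<C_14^k$, it follows from $\|g\|_f\le2^{-kq}N_q(g)$. □

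**6.5. Proof of Lemma 6.3.** Let $\tau=\min(C_0^{-1},\mathcal J^{-1/2})$ and $b_\theta=\tau\sum_i\theta_ig_i\in W$. Changing $\theta_i$ shifts the law of $Y_1$ given $X_1=x$ by $2\tau|g_i(x)|$. This law has Fisher information $\mathcal J/\sigma^2(x)$. By Section 7, the Hellinger affinity of the two conditional laws is at least
$$1-\min\Big(1,\frac{g_i^2}{2\sigma^2}\Big)\ge1-\frac32\,\frac{g_i^2}{g_i^2+\sigma^2}.$$
This also holds where $\sigma=0$. By (8), the affinity of the two $n$-samples is at least $(1-3/(2n))^n\ge1/16$.

Given an estimator $\hat b$, let $\hat\theta_i\in\{-1,1\}$ be the sign of $\langle\hat b,g_i\rangle_f$. By orthogonality,
$$\|\hat b-b_\theta\|_f^2\ge\tau^2\sum_i\|g_i\|_f^2\,\mathbf 1_{\{\hat\theta_i\ne\theta_i\}} .$$
When $\theta$ is uniformly distributed, Le Cam's inequality shows that each of these events has probability at least $16^{-2}/4$. □

**6.6. Proof of Theorem 3.2.** (i) For both bases, $x^\kappa S_m\subset S_{m+\kappa}$. Diagonalizing the quadratic form $t\mapsto\|x^\kappa t\|_f^2$, we find a basis $(t_j)$ of $S_m$, orthonormal in $\mathbb L^2(f)$, such that the functions $x^\kappa t_j$ are orthogonal too. Define $y_j>0$ by $y_j^\kappa=\|x^\kappa t_j\|_f$, and set
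$$g_j(x)=\frac{\sigma(y_j)}{2D\sqrt n}\Big(\frac x{y_j}\Big)^\kappa t_j(x).$$
By (A3), $\|\sigma t_j\|_f\le2D\sigma(y_j)$. Since $T_m=\sum_j\|\sigma t_j\|_f^2$, we get
$$\sum_j\|g_j\|_f^2=\frac1{4D^2n}\sum_j\sigma^2(y_j)\ge\frac{T_m}{16D^4n}.$$
Exchanging the two points in (A3) gives
$$|g_j(x)|\le\frac{\sigma(x)}{2\sqrt n}\big(1+|x/y_j|^\kappa\big)|t_j(x)|,$$
so (8) holds.

If necessary, shrink the $g_j$ by a common factor until $\sum_j\|g_j\|_f^2=R(m+\kappa)^{-s}$. Their signed sums lie in $S_{m+\kappa}$, hence in $W$. Lemma 6.3 gives $\mathcal R_n(\sigma)\ge c\min(Rm^{-s},T_m/n)$ for every $m$.

Take the smallest $m$ with $T_m/n\ge Rm^{-s}$. If $m=1$, the bound is $cR$. Otherwise $R(m-1)^{-s}+T_{m-1}/n\le2^{s+1}Rm^{-s}$, and (i) follows.

(ii) Let $K=\sup_xK_m(x,x)\ge1$. The hypothesis forces $n/\log n\ge30$. With $N=\lceil\log n\rceil$ and $n'=\lfloor n/(2N)\rfloor$, we then have $n'\ge n/(3\log n)$ and $K/n'\le1/10$.

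Run (3) with $\omega\equiv1$ and the kernel $K_m$ at every step. Use $N$ blocks of size $n'$, then one block of size at least $n/2$. Each step has conditional mean $\Pi_mb$, so the successive risks satisfy
$$\Delta_j\le Rm^{-s}+(K\Delta_{j-1}+T_m)/n_j .$$
After $N$ steps, the risk is at most $R/n+\frac{10}9(Rm^{-s}+T_m/n')$. The last step gives the stated bound. □

**6.7. Proof of Corollary 3.1.** The change of variable in the Laguerre case preserves (A3), with $2\kappa$ in place of $\kappa$. So we may take $x_m=\sqrt m$. By (A3) and repeated use of Lemma 6.1, for $t\in S_m$,
$$\|\sigma t\|_f\le D\sigma(\sqrt m)\big(\|t\|_f+m^{-\kappa/2}\|x^\kappa t\|_f\big)\le C\sigma(\sqrt m)\|t\|_f .$$
This bounds the operator norm, which is at least $T_m/m$.

The measure $K_m(x,x)f(x)dx$ has mass $m$ and density at most $C\sqrt m$. Half of its mass thus lies in $\{|x|\ge c\sqrt m\}$, where $\sigma(x)\ge c'\sigma(\sqrt m)$. Hence $T_m\ge cm\sigma^2(\sqrt m)$.

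Let $m=4^k$ with $k\ge1$. Each cell of $\mathcal I_k$ is a union of cells of $\mathcal I_{k+1}$. So the weight $\omega=\mathbf 1_{J_k}$ is admissible whenever $m\le\bar m_n$. It satisfies $U(\omega)\le Cm\sigma^2(\sqrt m)/n$ and $\|b-\Pi_mb\|_{\omega f}^2\le Rm^{-s}$. Proposition 2.1 gives the upper bound.

If $m>\bar m_n$, then $\mathcal V_n(k)=\infty$. In all cases $F(I)v_I\ge\inf_I\sigma^2/n$, and at least half of the cells lie in $\{|x|\ge\sqrt m/2\}$. So $\mathcal V_n^*(k)\ge\mathcal V_n(k)\ge cm\sigma^2(\sqrt m)/n$, and Theorem 3.1 gives the lower bound. By (A3), restricting $m$ to powers of 4 only changes the constants. □

**6.8. Proof of Proposition 4.1.** Let $m=4^k$. Consider a cell at distance $\xi\ge2m^{1/4}$ from the origin. On this cell, $x^3$ varies by more than $\pi$, with derivative of order $\xi^2$. By (4) and a change of variable,
$$\frac1{F(I)}\int_I\frac{v}{v+\sigma^2}f\asymp\frac1\pi\int_0^\pi\frac{v\,d\theta}{v+1+\xi^2\sin^2\theta}=\frac v{\sqrt{(v+1)(v+1+\xi^2)}} .$$
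This is at most $v/\xi$, and of that order when $v\le1$. Hence $F(I)v_I\ge c\xi/n$, and $F(I)v_I\asymp\xi/n$ if $nF(I)/\xi$ is large. In particular, $\mathcal V_n(k)\ge cm^{3/2}/n$ for $k\ge4$.

There are $O(m^{3/4})$ other cells. On them $\sigma^2\le C\sqrt m$, so $F(I)v_I\le C\sqrt m/n$ if $nF(I)\ge2$. For $m\asymp n^{1/(s+3/2)}$, all cells satisfy $nF(I)/\sqrt m\ge cnm^{-(a+2)/2}\to\infty$. Thus $\mathcal V_n(k)\le Cm^{3/2}/n$ for this $m$, and Theorem 3.1 gives the rate.

By Lemma 6.1, the measure $K_m(x,x)f(x)dx$ has density at most $C\sqrt m$ and second moment at most $Cm^2$, for any $m\ge1$. Choosing $M$ large and then $\eta$ small, we see that it gives mass at least $m/2$ to
$$E=\{\eta\sqrt m\le|x|\le M\sqrt m,\ |\sin(x^3)|\ge\eta\}.$$
On $E$ we have $\sigma^2\ge\eta^4m$. As $\sigma^2\le1+x^2$ everywhere, $T_m\asymp m^2$.

Let $\vec t$ be the vector formed by an orthonormal basis of $S_m$ in $\mathbb L^2(f)$, and let $G=n^{-1}\sum_i\vec t(X_i)\vec t(X_i)^\top$. For $m\le n$, this matrix is almost surely invertible, and its mean is the identity. For every $b$, the risk of $\hat b_m$ is at least its noise term
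$$\Gamma=n^{-2}\,\mathbb E\sum_i\sigma^2(X_i)\,|G^{-1}\vec t(X_i)|^2 .$$
Since $\sigma\ge1$, $\Gamma\ge\mathbb E\,\mathrm{Tr}(G^{-1})/n\ge m/n$. This settles the case $m>n^{2/(a+1)}$, because $a+1\le s+2$.

For smaller $m$, write $K=K_m(x,x)$ and $u=\vec t(x)$. We have $|G^{-1}u|\ge|u|^3/(u^\top Gu)$ and $\mathbb E[u^\top Gu\mid X_1=x]\le K+K^2/n$. By Jensen's inequality,
$$\Gamma\ge\frac1n\int\frac{\sigma^2K}{(1+K/n)^2}\,f .$$
On $E$, $K\le C\sqrt m/f\le Cm^{(a+1)/2}\le Cn$. So $\Gamma\ge cm^2/n$.

Finally, $W$ contains a function of $S_{m+1}$ which is orthogonal to $S_m$ and has squared norm $Rm^{-s}$. The maximal risk is therefore at least $\max(Rm^{-s},cm^2/n)\ge cn^{-s/(s+2)}$. □

**6.9. Proof of Proposition 4.2.** Let $N\ge n$ be a power of 2. Set $\sigma=1$ on $(-2,2)$. For $j\ge1$, cut $\{2^j\le|x|<2^{j+1}\}$ into intervals of length $1/N$, and each interval into $8^j$ equal slots. Set $\sigma=1$ on one slot of each interval, and $\sigma=4^j$ on the others. Let $\Sigma_n$ collect all choices of slots.

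Take $m=4^k\asymp n^{1/(s+5/2)}$. In each cell, $\sigma=1$ on a proportion at least $8^{-k}$ of the length, and $nF(I)8^{-k}\ge cnm^{-(a+4)/2}\to\infty$. By (4), $F(I)v_I\le C8^k/n$, so $\mathcal V_n(k)\le Cm^{5/2}/n$. Theorem 3.1 gives the first bound.

Now choose the slots independently and uniformly. Unless two design points fall in the same interval, the errors are conditionally independent given the design. For $2^j\le|X_i|<2^{j+1}$, their density is then
$$p_j=(1-\delta)\gamma_L+\delta\gamma_1,\qquad L=4^j,\quad\delta=8^{-j},$$
where $\gamma_L$ is the $\mathcal N(0,L^2)$ density. The law of the sample is thus within $n^2\|f\|_\infty/N$, in total variation, of the i.i.d. model with these conditional error densities. As $p_j\ge\gamma_L/2$,
$$\int\frac{p_j'^2}{p_j}\le4\int\frac{\gamma_L'^2}{\gamma_L}+4\delta^2\int\frac{\gamma_1'^2}{\gamma_L}\le C(L^{-2}+\delta^2L)=2C\,16^{-j}.$$
The conditional Fisher information in this model is therefore at most $C(1+x^2)^{-2}$.

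The proof of Lemma 6.3 uses the errors only through such a bound. So Theorem 3.2(i) applies to this model with the function $1+x^2$ in the role of $\sigma$. For that function $T_m\asymp m^3$, which gives the lower bound $cn^{-s/(s+3)}$. Estimators may be projected on the ball $\{\|h\|_f^2\le R\}$, so the loss can be assumed to be at most $4R$. The total variation error is then negligible for $N$ large enough. □

## 7. Theoretical tools

The orthonormal Hermite functions $h_j$ are eigenfunctions of the Fourier transform, and $-h_j''+x^2h_j=(2j+1)h_j$ (Thangavelu, 1993, Chapter 1). Hence, for $t$ in the Hermite space $S_\ell$, the functions $xt$ and $t'$, which lie in $S_{\ell+1}$, satisfy
$$\|xt\|^2+\|t'\|^2\le2\ell\|t\|^2,\qquad\|t\|_\infty^2\le\|t\|\,\|t'\|\le\sqrt{2\ell}\,\|t\|^2. \tag{15}$$
The generating function, which converges in $\mathbb L^2(dx)$ for all $\zeta\in\mathbb C$, is
$$\pi^{1/4}\sum_{j\ge0}(2^j/j!)^{1/2}\zeta^jh_j(x)=e^{2x\zeta-\zeta^2-x^2/2}. \tag{16}$$

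The Hellinger affinity of two laws is $\int\sqrt{dP\,dP'}$. It is multiplicative over products. If a density has Fisher information $\mathcal J$, the derivative of its square root has squared norm $\mathcal J/4$. Its affinity with its shift by $u$ is then at least $1-\mathcal Ju^2/8$. By Le Cam's inequality, the two error probabilities of any test add up to at least half the squared affinity (Tsybakov, 2009, Section 2.4).

The following is a special case of the minimax theorem of Sion (1958).

**Theorem 7.1.** *Let $\Omega$ and $H$ be nonempty convex subsets of a real Hilbert space, with $\Omega$ weakly compact. Then*
$$\min_{\omega\in\Omega}\sup_{h\in H}\langle\omega,h\rangle=\sup_{h\in H}\min_{\omega\in\Omega}\langle\omega,h\rangle .$$
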